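# Two Thirds of the Players Can Best Respond in Coordination Games with Two Colours per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordination game on a directed graph may have no pure Nash equilibrium. We ask how many of its players can nevertheless play an exact best response at the same time. We answer this question for games in which each node has at most two colours. The graph, the total number of colours, the non-negative weights and the bonuses are arbitrary. Every such game has a colouring in which at least two thirds of the nodes best respond, and one can be found in expected polynomial time. For weighted games the constant is optimal in two senses. No larger fraction can be guaranteed, and it is NP-hard to distinguish games in which a fraction $1-\varepsilon$ is attainable from those in which at most $2/3+\varepsilon$ is. The lower bound follows from a geometric theorem about two-strategy games with strategic complements and substitutes.

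## 1 Introduction

In the coordination games of Apt, Simon and Wojtczak [3], every node of a directed graph picks a colour from its own list and is rewarded for each in-neighbour that picks the same colour. They showed that equilibria exist when the whole game uses two colours. They also gave a game with three colours, at most two per node, that has no Nash equilibrium, and proved that deciding existence is NP-complete. Later work [4, 15] found further classes of graphs on which equilibria exist.

These results do not say how badly existence can fail. In the counterexample of [3] all nodes but one can be made to best respond. One might expect large graphs with many colours to be much worse. So we ask:

> *What fraction of the players can always be made to play a best response simultaneously?*

We study the games in which, as in that counterexample, each node has at most two colours. A uniformly random colouring then gives the fraction $1/2$. Matching Pennies shows that for arbitrary two-strategy polymatrix games nothing better is possible.

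Another natural attempt is to regard the colours as vertices and the players as edges, and to fix the choices of enough players to make this graph bipartite. The remaining players then face a game of strategic complements, which has an equilibrium (see [13] for this kind of relabelling). But a complete graph on many colours has no cut with substantially more than half of its edges, so the guarantee is again $1/2$. We show that the right answer is $2/3$. In other words, no game is worse than a weighted triangle.

Most relaxations of pure equilibrium weaken the requirement on every player. Examples are approximate equilibria [5, 14] and joint strategies in which nobody plays a worst response [1]. Exempting a fraction of the players was considered, for approximate mixed equilibria, in [6]. We know of no published bound of this kind for pure strategies in coordination games on directed graphs. On undirected graphs the question does not arise, since Nash equilibria always exist [2].

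Our proofs use the Gaussian rounding of Goemans and Williamson [9], with an individual threshold for each variable as in [12]. In those papers each constraint involves two variables, whereas the best response of a node may depend on all other nodes. The new point is that the thresholds can be chosen so that this dependence costs nothing: the bound that [9] gives for a single edge holds for the entire best response condition. Moreover, these thresholds are approximate fixed points of a non-expansive map, so they can be computed efficiently.

### 1.1 Plan of the paper and the results

Section 2 contains the preliminaries. In Section 3 we define the games and represent their players by unit vectors.

In Section 4 we prove the geometric theorem. It concerns two-strategy games in which every influence of one player on another is either positive or negative. Suppose that the vector of a player makes an angle of at most $\theta<\pi/2$ with the suitably signed vector of each player who influences him. Then a single lottery over joint strategies makes each such player best respond with probability at least $1-\theta/\pi$. For coordination games with at most two colours per node we have $\theta=\pi/3$, which gives $2/3$.

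In Section 5 we give a randomized polynomial time algorithm that reaches $2/3$ in these games. We also show that for weighted games it is NP-hard to do better by any constant, even when almost all nodes can be made to best respond. Section 6 lists the questions left open.

## 2 Preliminaries

Consider a finite strategic game with players $1,\dots,n$ and payoff functions $p_i$. We call player $i$ ***satisfied*** in a joint strategy $s$ if $s_i$ is a best response to $s_{-i}$. So a Nash equilibrium is a joint strategy in which all players are satisfied. A ***lottery*** is a probability distribution over joint strategies.

We write $\Phi$ for the standard normal distribution function. The ***median*** of a real random variable $X$ is
$$\operatorname{med}X:=\min\{y\mid \Pr[X\le y]\ge 1/2\}.$$
If $|X-X'|\le\lambda$ always holds, then $|\operatorname{med}X-\operatorname{med}X'|\le\lambda$.

We rely on the Gaussian isoperimetric inequality.

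**Theorem 1 ([7, 16]).** *Let $z$ be a standard Gaussian vector in $\mathbb R^k$ and let $B$ be a closed set with $\Pr[z\in B]\ge\Phi(t)$. Then for all $\delta\ge0$ the Euclidean distance from $z$ to $B$ is at most $\delta$ with probability at least $\Phi(t+\delta)$.*

We use it through the following standard consequence.

**Lemma 2.** *Let $m:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz, let $z$ be a standard Gaussian vector and let $\xi$ be a standard normal variable. There is a weakly increasing $L$-Lipschitz function $h:\mathbb R\to\mathbb R$ such that $h(\xi)$ has the same distribution as $m(z)$ and $h(0)=\operatorname{med}m(z)$.*

**Proof.** Put $h(t):=\min\{y\mid\Pr[m(z)\le y]\ge\Phi(t)\}$. This is the quantile function of $m(z)$ composed with $\Phi$, so only the Lipschitz property needs an argument. Theorem 1 applied to $B=\{m\le h(t)\}$ gives $\Pr[m(z)\le h(t)+L\delta]\ge\Phi(t+\delta)$. Hence $h(t+\delta)\le h(t)+L\delta$. $\Box$

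## 3 Binary coordination games

We follow [3]. A ***coordination game*** is given by

- a directed graph without self loops, whose nodes are the players, with a weight $w_{j\to i}\ge0$ on each edge,
- a finite non-empty set $A(i)$ of ***colours*** for each node $i$, which are its strategies,
- a ***bonus*** $\beta(i,x)\in\mathbb N$ for each node $i$ and colour $x\in A(i)$.

Joint strategies are called ***colourings***. With $N_i$ denoting the set of in-neighbours of $i$, the payoffs are
$$p_i(s)=\beta(i,s_i)+\sum_{j\in N_i,\ s_j=s_i}w_{j\to i}.$$
We call the game ***binary*** if $|A(i)|\le2$ for all $i$. This does not restrict the total number of colours.

**Example 3.** The following game is described in the concluding section of [3]. Take the cycle $1\to2\to3\to1$ with all weights equal to 2 and
$$A(1)=\{a,b\},\qquad A(2)=\{a,c\},\qquad A(3)=\{b,c\}.$$
Nodes 1, 2 and 3 have a bonus of 1 for $a$, $c$ and $b$, respectively. The best responses are unique:

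- node 1 should choose $b$ iff node 3 chooses $b$,
- node 3 should choose $b$ iff node 2 chooses $a$,
- node 2 should choose $a$ iff node 1 chooses $a$.

These conditions are inconsistent, so at most two nodes are satisfied in any colouring. Disjoint copies give arbitrarily large games in which at most two thirds of the nodes can be satisfied. $\Box$

It is convenient to prove the lower bound for a larger class. A ***signed game*** is a game in which every player has the strategies $-1$ and $+1$, and for every player $i$ we are given

- a set $D_i$ of other players, with a sign $\sigma_{ji}\in\{-1,+1\}$ for each $j\in D_i$,
- a function $f_i$ such that $f_i(s)$ is a best response to $s_{-i}$, depends only on the strategies of the players in $D_i$, and is weakly increasing in each $\sigma_{ji}s_j$.

Positive signs express strategic complements and negative signs strategic substitutes.

An ***embedding*** of a signed game with angles $\theta_1,\dots,\theta_n\in(0,\pi/2)$ is a sequence of unit vectors $v_1,\dots,v_n\in\mathbb R^d$ such that
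$$\sigma_{ji}\langle v_i,v_j\rangle\ge\cos\theta_i\qquad\text{for all } i \text{ and all } j\in D_i .$$

In a coordination game a node with a single colour is always satisfied, and it only adds constants to the payoffs that the other nodes get from that colour. So such nodes need not be treated as players.

**Lemma 4.** *In a binary coordination game the nodes with two colours form a signed game that has an embedding with all angles equal to $\pi/3$.*

**Proof.** Write $A(i)=\{x_i^+,x_i^-\}$ and identify $x_i^{\pm}$ with the strategy $\pm1$. Take orthonormal vectors $e_x$, one for each colour, and put
$$v_i:=(e_{x_i^+}-e_{x_i^-})/\sqrt2 .$$
Let $\Delta_i(s):=p_i(x_i^+,s_{-i})-p_i(x_i^-,s_{-i})$. An in-neighbour $j$ that chooses the colour $y$ contributes $\sqrt2\,w_{j\to i}\langle v_i,e_y\rangle$ to $\Delta_i(s)$. If $j$ has two colours and $y$ corresponds to $s_j=\pm1$, then $e_y=(e_{x_j^+}+e_{x_j^-})/2+s_jv_j/\sqrt2$. Hence for some constant $\kappa_i$
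$$\Delta_i(s)=\kappa_i+\sum_j w_{j\to i}\,\langle v_i,v_j\rangle\, s_j ,$$
where $j$ ranges over the in-neighbours with two colours.

Let $D_i$ consist of those $j$ in this sum for which $\langle v_i,v_j\rangle\neq0$, and let $\sigma_{ji}$ be the sign of this inner product. Put $f_i(s)=+1$ iff $\Delta_i(s)>0$. This defines a signed game. Every non-zero inner product $\langle v_i,v_j\rangle$ has absolute value $1/2$ or $1$, and $\cos(\pi/3)=1/2$. $\Box$

## 4 Simultaneous best responses

The aim of this section is the following result. The bound does not depend on the sizes of the sets $D_i$.

**Theorem 5.** *If a signed game has an embedding with angles $\theta_1,\dots,\theta_n\in(0,\pi/2)$, then it has a lottery in which each player $i$ is satisfied with probability at least $1-\theta_i/\pi$.*

We begin with an inequality in the plane.

**Lemma 6.** *Let $\theta\in(0,\pi/2)$ and let $h:\mathbb R\to\mathbb R$ be weakly increasing and $(\tan\theta)$-Lipschitz. Put $\tau:=h(0)\cos\theta$. If $u$ and $\xi$ are independent standard normal variables, then $u$ lies between $\tau$ and $h(\xi)$ with probability at most $\theta/\pi$.*

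**Proof.** Replacing $u$, $\xi$ and $h(t)$ by $-u$, $-\xi$ and $-h(-t)$ if needed, we can assume that $h(0)\ge0$. So $0\le\tau\le h(0)$. Up to a null set, the event in question is the union of
$$X:=\{\tau<u\le h(\xi)\}\qquad\text{and}\qquad Y:=\{h(\xi)<u\le\tau\}.$$
Write $u=r\cos\psi$ and $\xi=r\sin\psi$. The angle $\psi$ is uniform on $(-\pi,\pi]$ and independent of $r$. Fix $r$ and let $X_r$ and $Y_r$ be the sets of angles of the points of $X$ and $Y$ at radius $r$. It suffices to show that their total length is at most $2\theta$.

At a point of $X$ we have $u\le h(0)+|\xi|\tan\theta$. Multiplying by $\cos\theta$ we get
$$r\cos(|\psi|+\theta)\le\tau<r\cos\psi\qquad\text{for }\psi\in X_r. \tag{1}$$
At a point of $Y$ we have $h(\xi)<h(0)$. So $\xi<0$ and $u>h(\xi)\ge h(0)+\xi\tan\theta$, which gives
$$r\cos\psi\le\tau<r\cos(\psi+\theta)\qquad\text{for }\psi\in Y_r. \tag{2}$$

If $r\le\tau$, both sets are therefore empty. Otherwise let $\alpha:=\arccos(\tau/r)\in(0,\pi/2]$. Since $\alpha+\theta<\pi$, (1) and (2) yield
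$$X_r\subseteq\{\psi\mid \alpha-\theta\le|\psi|<\alpha\},\qquad Y_r\subseteq(-\alpha-\theta,-\alpha].$$
This settles the case in which one of the two sets is empty.

Suppose now that both are non-empty. Take $x\in X_r$ and $y\in Y_r$, with corresponding points $(\xi_x,u_x)$ and $(\xi_y,u_y)$. We have $h(\xi_y)<\tau<h(\xi_x)$, so $\xi_y<\xi_x$ and
$$u_x-u_y<h(\xi_x)-h(\xi_y)\le(\xi_x-\xi_y)\tan\theta .$$
This rearranges to $\cos(x+\theta)<\cos(y+\theta)$. Both arguments lie in $(-\pi,\pi)$, so $|y+\theta|<|x+\theta|$. As $y<x$, it follows that $x+\theta>-(y+\theta)$, that is, $x+y>-2\theta$.

Since $x$ and $y$ were arbitrary, the total length of $X_r$ and $Y_r$ is at most
$$(\alpha-\inf X_r)+(-\alpha-\inf Y_r)\le2\theta. \qquad\Box$$

Fix now a signed game with an embedding. For a vector of ***thresholds*** $\tau\in\mathbb R^n$ we define the lottery $\mu_\tau$ as follows. Draw a standard Gaussian vector $g\in\mathbb R^d$ and put
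$$s_j:=+1\ \text{ if }\langle g,v_j\rangle>\tau_j,\qquad s_j:=-1\ \text{ otherwise.}$$
In a coordination game this means that each colour receives an independent random score. Each node then compares the scores of its two colours, with a bias of its own.

Consider a player $i$ for whom $f_i$ is not constant. Write $g=uv_i+z$ with $z\perp v_i$. Then $u$ is a standard normal variable and $z$ is an independent standard Gaussian vector in $v_i^\perp$. For $j\in D_i$ let
$$\rho_j:=\sigma_{ji}\langle v_i,v_j\rangle\ge\cos\theta_i,\qquad t_j:=\frac{\sigma_{ji}\,(\tau_j-\langle z,v_j\rangle)}{\rho_j}.$$
With probability one, $\sigma_{ji}s_j=+1$ iff $u>t_j$.

Let $\mathcal J_i$ be the family of sets $J\subseteq D_i$ such that $f_i(s)=+1$ when $\{j\in D_i\mid\sigma_{ji}s_j=+1\}=J$. It is non-empty, closed under supersets and does not contain $\emptyset$. Put
$$m_i(\tau,z):=\min_{J\in\mathcal J_i}\ \max_{j\in J}\ t_j .$$
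Then, with probability one,
$$s_i=+1\iff u>\tau_i,\qquad\qquad f_i(s)=+1\iff u>m_i(\tau,z). \tag{3}$$

So player $i$ would like his threshold to be close to the random number $m_i(\tau,z)$. His best guess is its median. We let him use the median *shrunk by the factor $\cos\theta_i$*. This is still accurate enough by Lemma 6, and it prevents changes in the thresholds from being amplified.

Given $R>0$, define $T:\mathbb R^n\to[-R,R]^n$ by letting $T_i(\tau)$ be the point of $[-R,R]$ nearest to
$$\cos\theta_i\cdot\operatorname{med}m_i(\tau,z).$$
If $f_i$ is constantly $+1$ we put $T_i(\tau):=-R$, and if it is constantly $-1$ we put $T_i(\tau):=R$.

**Lemma 7.**

1. *If $f_i$ is not constant, then $m_i(\tau,z)$ is $(\tan\theta_i)$-Lipschitz in $z$.*
2. *For all $\tau,\tau'$ we have $\|T(\tau)-T(\tau')\|_\infty\le\|\tau-\tau'\|_\infty$.*
3. *In the lottery $\mu_\tau$, player $i$ is not satisfied with probability at most*
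$$\theta_i/\pi+\Phi(-R)+|\tau_i-T_i(\tau)|.$$

**Proof.** (1) The projection of $v_j$ on $v_i^\perp$ has length $\sqrt{1-\rho_j^2}$. So $t_j$ is Lipschitz in $z$ with the constant $\sqrt{1-\rho_j^2}/\rho_j\le\tan\theta_i$. Minima and maxima preserve this bound.

(2) When $\tau$ is replaced by $\tau'$, each $t_j$ changes by at most $\|\tau-\tau'\|_\infty/\cos\theta_i$. The same then holds for $m_i$ and for its median. The factor $\cos\theta_i$ cancels the denominator, and passing to the nearest point of $[-R,R]$ does not increase distances.

(3) Suppose that $f_i$ is not constant and let $\bar\tau:=\cos\theta_i\cdot\operatorname{med}m_i(\tau,z)$. By the equivalences (3), player $i$ is almost surely satisfied unless $u$ lies between $\tau_i$ and $m_i(\tau,z)$. In that case one of the following events occurs:

- $u$ lies between $m_i(\tau,z)$ and $\bar\tau$. By part 1 and Lemmas 2 and 6, this has probability at most $\theta_i/\pi$.
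- $u$ lies between $\bar\tau$ and $T_i(\tau)$. This has probability at most $\Phi(-R)$.
- $u$ lies between $T_i(\tau)$ and $\tau_i$. This has probability at most $|\tau_i-T_i(\tau)|$.

If $f_i$ is constant, then with the threshold $T_i(\tau)$ player $i$ would deviate from $f_i$ with probability $\Phi(-R)$. Moving the threshold to $\tau_i$ adds at most $|\tau_i-T_i(\tau)|$. $\Box$

*Proof of Theorem 5.* Let $\delta\in(0,1)$. By Lemma 7(2) the map $(1-\delta)T$ is a contraction, so it has a fixed point $\tau^*$. It satisfies
$$\|\tau^*\|_\infty\le R\qquad\text{and}\qquad\|\tau^*-T(\tau^*)\|_\infty\le\delta R. \tag{4}$$
By Lemma 7(3), in $\mu_{\tau^*}$ each player $i$ is not satisfied with probability at most $\theta_i/\pi+\Phi(-R)+\delta R$.

Take $\delta=R^{-2}$ and let $R\to\infty$. The lotteries form a compact set, and any limit point is as required. $\Box$

Together with Lemma 4 and Example 3, this answers our question.

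**Corollary 8.** *Every binary coordination game has a lottery in which each node is satisfied with probability at least $2/3$. A fortiori, it has a colouring in which at least two thirds of the nodes are satisfied. For weighted games neither claim holds with a larger constant.*

Theorem 5 is sharp for infinitely many other angles as well.

**Example 9.** Take $\ell\ge3$ players. Player $k>1$ wants to agree with player $k-1$, and player 1 wants to disagree with player $\ell$. The planar vectors $v_k=(\cos(k\pi/\ell),\sin(k\pi/\ell))$ form an embedding with all angles equal to $\pi/\ell$. So Theorem 5 gives the probability $1-1/\ell$. This cannot be improved, because in every joint strategy some player is not satisfied. $\Box$

## 5 Complexity issues

We first make Theorem 5 effective. In the next statement a step is an arithmetic operation, a comparison, a draw of a standard normal variable or an evaluation of some $f_i$.

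**Theorem 10.** *Suppose we are given a signed game, an embedding in $\mathbb R^d$ together with the numbers $\cos\theta_i$, and $\varepsilon\in(0,1)$. In a number of steps polynomial in $n$, $d$ and $1/\varepsilon$ one can draw a joint strategy in which each player $i$ is satisfied with probability at least $1-\theta_i/\pi-\varepsilon$.*

**Proof.** Put
$$R:=\frac2\varepsilon,\qquad \delta:=\frac{\varepsilon}{4R},\qquad\eta:=\frac{\delta\varepsilon}{16},\qquad k:=\Big\lceil\frac1\delta\ln\frac{16R}{\varepsilon}\Big\rceil .$$
By Chebyshev's inequality $\Phi(-R)\le\varepsilon/4$.

*Estimating $T$.* Suppose that $f_i$ is not constant, which by monotonicity can be tested with two evaluations. Given $\tau$ and $z$, sort $D_i$ by the values $t_j$ and find the shortest initial segment that belongs to $\mathcal J_i$. Its last value is $m_i(\tau,z)$. So we can draw independent samples of $m_i(\tau,z)$.

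Draw an odd number $K$ of them and take the middle one. By Lemmas 2 and 7(1) it is distributed as $h(\xi')$, where $\xi'$ is the middle one of $K$ independent standard normal variables and $h$ is $(\tan\theta_i)$-Lipschitz with $h(0)=\operatorname{med}m_i(\tau,z)$. Since $\Phi(\eta)\ge1/2+\eta/4$, Hoeffding's inequality gives
$$\Pr[|\xi'|>\eta]\le2e^{-K\eta^2/8}.$$
If $|\xi'|\le\eta$, we obtain $T_i(\tau)$ with an error of at most $\eta\sin\theta_i\le\eta$. We shall make at most $nk$ such estimates, each with fresh samples. For a suitable $K=O(\eta^{-2}\log(nk/\varepsilon))$, all of them have error at most $\eta$ with probability at least $1-\varepsilon/4$.

*The iteration.* Start with $\tau^0:=0$ and let $\tau^{l+1}$ be $1-\delta$ times the estimate of $T(\tau^l)$. Let $\tau^*$ be the fixed point of $(1-\delta)T$. If all estimates are accurate, then by Lemma 7(2)
$$\|\tau^{l+1}-\tau^*\|_\infty\le(1-\delta)\|\tau^l-\tau^*\|_\infty+\eta .$$
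Hence $\|\tau^k-\tau^*\|_\infty\le(1-\delta)^kR+\eta/\delta\le\varepsilon/8$. By (4) and Lemma 7(2),
$$\|\tau^k-T(\tau^k)\|_\infty\le2\|\tau^k-\tau^*\|_\infty+\delta R\le\varepsilon/2 .$$

Finally, draw a joint strategy from $\mu_{\tau^k}$. By Lemma 7(3), and allowing for inaccurate estimates, player $i$ is not satisfied with probability at most $\theta_i/\pi+\varepsilon/4+\varepsilon/2+\varepsilon/4$. $\Box$

**Corollary 11.** *In a binary coordination game with $n$ nodes and rational weights, a colouring with at least $2n/3$ satisfied nodes can be found in expected polynomial time.*

**Proof.** Use the embedding of Lemma 4, for which $d\le2n$. The functions $f_i$ can be evaluated exactly.

Finite precision suffices for the remaining steps. Indeed, $\rho_j\ge1/2$, so the values $t_j$, and with them the sample medians, are Lipschitz in $(\tau,g)$ with an absolute constant. Further, an error of $\lambda$ in the final comparison of $\langle g,v_j\rangle$ with $\tau_j$ changes $s_j$ with probability at most $\lambda$. So inverse polynomial accuracy is enough.

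Thus in polynomial time we can draw a colouring in which each node is satisfied with probability at least $2/3-1/(6n)$. The expected number of satisfied nodes is then at least $2n/3-1/6$. An integer smaller than $2n/3$ is at most $2n/3-1/3$. Hence at least $2n/3$ nodes are satisfied with probability at least $1/(6n)$. We repeat the draw until this happens. $\Box$

In particular, the maximum number of satisfied nodes can be approximated within the factor $2/3$. The algorithm makes no attempt to exploit the existence of a much better colouring. We now show that this loses nothing in the worst case.

We use the following result. It follows from the reduction of Dinur, Mossel and Regev [8] and the 2-to-2 Games Theorem, whose proof was begun in [10] and completed in [11].

**Theorem 12 ([8, 11]).** *For every $\delta>0$ it is NP-hard to distinguish between the following cases for an undirected graph $(U,E)$:*

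- *there are four disjoint independent sets that together contain at least $(1-\delta)|U|$ vertices;*
- *every independent set has at most $\delta|U|$ vertices.*

As in the NP-hardness proof of [3], our reduction uses copies of a game without an equilibrium that can be stabilized by outside nodes. Here the copies must have only three nodes each, and yet it must be possible to stabilize them in four different ways.

**Theorem 13.** *For every $\varepsilon>0$ it is NP-hard to distinguish between the following cases for a weighted binary coordination game with $n$ nodes:*

- *some colouring satisfies at least $(1-\varepsilon)n$ nodes;*
- *every colouring satisfies at most $(2/3+\varepsilon)n$ nodes.*

*This holds even if every strongly connected component is a single node or a simple cycle of length three.*

**Proof.** Let $\delta:=\varepsilon/2$, take a graph $(U,E)$ as in Theorem 12 and put $K:=\lceil|U|/\delta\rceil$. Introduce colours $a_v,b_v,c_v$ for each $v\in U$.

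For each edge $e=\{v,v'\}$ create a node $P_e$ with the colours $\{a_v,a_{v'}\}$ and a node $Q_e$ with the colours $\{b_v,b_{v'}\}$. These nodes have no in-neighbours and no bonuses, so they are always satisfied.

For each vertex $v$, of degree $d_v$, let $W_v:=\max(2d_v-2,0)$ and create $K$ copies of the following cycle $1\to2\to3\to1$.

| node | colours | bonus 1 for | weight of the incoming cycle edge | other incoming edges |
|---|---|---|---|---|
| 1 | $a_v,b_v$ | $b_v$ | $W_v$ | weight 2 from each $P_e$ with $v\in e$ |
| 2 | $a_v,c_v$ | $c_v$ | $2$ | none |
| 3 | $b_v,c_v$ | $c_v$ | $W_v$ | weight 2 from each $Q_e$ with $v\in e$ |

The game has $n=2|E|+3K|U|$ nodes, and $2|E|\le|U|^2\le\delta K|U|$.

Fix the colours of all nodes $P_e$ and $Q_e$. Let $k_v$ be the number of nodes $P_e$ that choose $a_v$ and let $l_v$ be the number of nodes $Q_e$ that choose $b_v$. In a cycle of $v$, node 1 gets $2k_v$ from $a_v$. From $b_v$ it gets $W_v+1$ if node 3 chooses $b_v$, and 1 otherwise. Similarly, node 3 gets $2l_v$ from $b_v$. From $c_v$ it gets $W_v+1$ if node 2 chooses $c_v$, and 1 otherwise.

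Call $v$ *extreme* if $k_v\in\{0,d_v\}$ or $l_v\in\{0,d_v\}$.

- If $v$ is not extreme, then $2k_v$ and $2l_v$ lie strictly between 1 and $W_v+1$. The best responses are then those of Example 3, so at most two nodes of each cycle of $v$ are satisfied.
- If $v$ is extreme, then node 1 or node 3 has a best response that does not depend on its predecessor in the cycle. Assign it this colour and let the other two nodes best respond in turn. All three nodes are then satisfied.

Suppose that $I_1,\dots,I_4$ are disjoint independent sets covering at least $(1-\delta)|U|$ vertices. Colour each $P_e$ as follows. If $e$ has an endpoint in $I_1$, use the colour of that endpoint. If $e$ has an endpoint in $I_2$, use the colour of the other endpoint. These rules never conflict, and the remaining nodes $P_e$ are coloured arbitrarily. Then $k_v=d_v$ on $I_1$ and $k_v=0$ on $I_2$. Colour the nodes $Q_e$ in the same way using $I_3$ and $I_4$. All vertices of the four sets are now extreme. So the colouring can be completed with at most $3K\delta|U|\le\varepsilon n$ nodes not satisfied.

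Suppose instead that every independent set has at most $\delta|U|$ vertices, and take any colouring. Each $P_e$ chooses the colour of exactly one endpoint of $e$. So the sets $\{v\mid k_v=0\}$ and $\{v\mid k_v=d_v\}$ are independent, and the same holds for $l_v$. Hence at most $4\delta|U|$ vertices are extreme, and the number of satisfied nodes is at most
$$2|E|+(2+4\delta)K|U|\le(2+5\delta)K|U|\le(2/3+\varepsilon)n. \qquad\Box$$

On unweighted graphs whose strongly connected components are simple cycles, a strong equilibrium always exists and can be found in linear time [3]. With weights, the same graphs already exhibit the worst case of our problem.

## 6 Conclusions

For weighted coordination games with at most two colours per node, $2/3$ is the largest fraction of players that can always be satisfied. It can be reached in expected polynomial time, and it is NP-hard to approximate the optimum within any better constant factor.

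Several questions remain.

- Our proof uses the fact that the choice of a node is governed by a single Gaussian coordinate. We do not know whether the fraction $2/3$ can still be guaranteed when nodes have three or more colours.
- Example 3 and Theorem 13 use weights. The lower bound applies to unweighted games without bonuses, but the optimal constant for them may be larger.
- We considered only deviations of single players. It would be interesting to know whether in every binary coordination game one can fix the colours of at most a third of the nodes so that the remaining game has a strong equilibrium.
- The algorithm of Corollary 11 is randomized, and we do not know a deterministic one.
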